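# Polynomial-time index estimation under an unknown design: only a Gaussian index needs more than $O(d)$ responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index vector $\theta\in\mathbb R^d$ of a single-index model can be estimated from $n$ responses with error $\sqrt{d/n}$. What is possible in polynomial time is well understood for rotation-invariant designs and for monotone links. We treat an unknown smooth link and an unknown design satisfying a Poincaré inequality, such as a well-conditioned log-concave law, when polynomially many design points without responses are available. If the index $\theta^\top X$ is not Gaussian, or if the average gradient does not vanish, a polynomial-time estimator attains the rate $\sqrt{d/n}$ for all $n$ and $d$. If the index is Gaussian with generative exponent $k\ge2$, then $d^{k/2}\log d$ responses suffice under every such design, which matches the statistical query lower bound for the Gaussian design. In the statistical query model the additional design points cannot be dispensed with. The main tool is a central limit theorem: all non-Gaussian directions of the design lie in polynomially many spherical caps, which can be computed.

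*Key words and phrases.* Single-index model, direct estimation, log-concave design, cumulants, generative exponent.

## 1. Introduction

We observe independent, identically distributed pairs $(X_i,Y_i)$, $i=1,\dots,n$, with

$$Y_i=g(\theta^\top X_i)+\varepsilon_i. \tag{1.1}$$

Here $X_i\in\mathbb R^d$, $d\ge2$, and the errors have conditional mean zero. The link $g$, the unit vector $\theta$ and the law of the design are all unknown. We write $Z=\theta^\top X$ for the index and $f(x)=g(\theta^\top x)$. The aim is to estimate $\theta$ up to sign.

Semiparametric least squares [Ichimura (1993)] requires a nonconvex optimization over the sphere. Direct methods avoid this by assuming more about the design. Linear and inverse regression use the linearity of $\mathbf E(X\mid Z)$; see Brillinger (1982) and Li (1991). Average derivative estimators need a smooth design density [Powell, Stock and Stoker (1989)], and their high-dimensional versions take its score function as known [Yang, Balasubramanian and Liu (2017)].

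Hristache, Juditsky and Spokoiny (2001) showed that neither symmetry nor smoothness of the design is needed. They fit slopes in slabs adapted to the current estimate, and obtain root-$n$ consistency whenever the average gradient is nonzero. Their iteration starts, however, from an estimate with error bound $n^{-1/(4\vee d)}$. The guarantee therefore takes effect only when $n$ is exponential in $d$.

Polynomial dependence on $d$ has since been obtained for monotone links [Kalai and Sastry (2009)] and for suitably bounded noise [Wu and Maggioni (2026)]. For general links the sharp results concern the Gaussian design. There, Damian, Pillaud-Vivien, Lee and Bruna (2024) showed that about $d^{1\vee(k/2)}$ observations are sufficient in polynomial time and necessary for statistical query algorithms. The *generative exponent* $k$ is the first $j\ge1$ for which $\mathbf E(\mathrm{He}_j(Z)\mid Y)\neq0$, where $\mathrm{He}_j$ is the Hermite polynomial. Extensions cover spherically symmetric designs [Joshi, Koubbi, Misiakiewicz and Srebro (2025), Latourelle-Vigeant and Misiakiewicz (2026)] and, for a known link, nearly Gaussian ones [Bruna, Pillaud-Vivien and Zweig (2023)].

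In this paper the design is only assumed to satisfy a Poincaré inequality and to have bounded one- and two-dimensional marginal densities. It need not have any symmetry, and its density need not be continuous. Besides (1.1), we are given $N$ independent design points without responses, where $N$ is polynomial in $d$. We construct a polynomial-time estimator which attains the minimax rate $\sqrt{d/n}$, for every $\theta$, in the following situations.

1. The index $Z$ is not Gaussian. There is then no restriction on $n$, whatever the shape of the link.
2. The average gradient does not vanish. Again there is no restriction on $n$.
3. The index is Gaussian with generative exponent $k$, and either $k=1$ or $n\ge Cd^{k/2}\log d$.

Thus the gap between $d$ and $d^{k/2}$ responses occurs only for a Gaussian index, and the Gaussian design is least favorable. The second statement is a dimension-uniform, random-design counterpart of the theorem of Hristache, Juditsky and Spokoiny. We also show that the first two statements fail for statistical query algorithms, by an arbitrarily large power of $d$, if the additional design points are withheld.

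Section 2 describes the estimator and Section 3 states its properties. Section 4 deals with its cost and with lower bounds. Section 5 contains the proofs.

## 2. Estimation procedure

We first explain the idea. For a vector $v$ and an interval $I$, define the slope in the slab $\{v^\top x\in I\}$ by

$$b(v,I)=\mathbf P(v^\top X\in I)^2\,\mathrm{Cov}(Y,X\mid v^\top X\in I).$$

From $m$ observations it is estimated without bias by

$$\hat b(v,I)=\frac1{m(m-1)}\sum_{i<l}\mathbf 1\{v^\top X_i\in I,\ v^\top X_l\in I\}(Y_i-Y_l)(X_i-X_l).$$

Let the design be isotropic, that is, centered with identity covariance. Suppose that $\theta=aw+e$, where $w$ is a known unit vector, $a>0$, $e\perp w$, and $e^\top X$ is Gaussian and independent of the coordinates orthogonal to $e$. In a thin slab $\{w^\top x\in I\}$ the regression function depends essentially on $e^\top X$ alone, so $b(w,I)$ is nearly proportional to $e$. The factor is the derivative of a Gaussian smoothing of $g$. This is an analytic function, so it is nonzero at almost every position of the slab. One slope therefore determines a plane containing $\theta$.

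We shall prove that every $\theta$ has approximately such a decomposition, with $w$ taken from a list of polynomial size that depends only on the design. The coefficient $a$ can be small only if $Z$ is nearly Gaussian. In that case alone, the responses have to supply a first direction correlated with $\theta$.

The list is built from cumulants. With $M(t)=\mathbf Ee^{t^\top X}$, define the symmetric cumulant tensors $\kappa_j$ and Appell tensors $H_j(x)$ by

$$\log M(t)=\sum_{j\ge1}\frac{\langle\kappa_j,t^{\otimes j}\rangle}{j!},\qquad \frac{e^{t^\top x}}{M(t)}=\sum_{j\ge0}\frac{\langle H_j(x),t^{\otimes j}\rangle}{j!}. \tag{2.1}$$

Their entries are polynomials in $x$ and in the moments of order at most $j$. Substituting empirical moments gives $\hat\kappa_j$ and $\hat H_j$. For a tensor $V$ of order $j-2$, let $\kappa_j(V)$ be the symmetric matrix obtained by contraction. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm.

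### 2.1. The procedure

Split the sample into parts $\mathcal D_0,\dots,\mathcal D_5$ of size $n'=\lfloor n/6\rfloor$. The *pool* consists of the $N$ additional design points and the design points of $\mathcal D_0$.

1. *Standardization.* Compute the mean $\hat\mu$ and covariance $\hat\Sigma$ of one half of the pool. Replace every design point $x$ by $\hat\Sigma^{-1/2}(x-\hat\mu)$. Compute $\hat\kappa_j$ and $\hat H_j$ from the other half.

2. *Directions from the design.* For each $3\le j\le1/\delta$, draw $Q$ tensors $G$ of order $j-2$ with independent standard normal entries. Put an orthonormal eigenbasis of each matrix $\hat\kappa_j(G)$ into a list $\mathcal U$.

3. *Directions from the responses.* For each $j\le k$ and each response $y$ in $\mathcal D_1$, regard $B_i=\mathbf 1\{Y_i\le y\}\hat H_j(X_i)$, $i\in\mathcal D_2$, as $d\times d^{j-1}$ matrices. For $j=1$, add their normalized average to $\mathcal U$. For $j\ge2$, divide $\mathcal D_2$ into pairs of batches of size $\lceil d^{k/2}\rceil$, with averages $\bar B_l,\bar B_l'$. Let $D_l$ be the symmetric part of $\bar B_l\bar B_l'^\top$. Add to $\mathcal U$ an orthonormal eigenbasis of $\sum_l\psi(\beta D_l)$, where $\psi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$.

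4. *Slopes in slabs.* For each subspace spanned by at most $r$ members of $\mathcal U$, let $w$ run over an $\eta$-net of its unit sphere. Let $I$ run over the dyadic intervals in $[-1/\delta,1/\delta]$ of length at least $\delta$. Compute $\hat b(w,I)$ from $\mathcal D_3$. Put an $\omega$-net of the unit sphere of $\mathrm{span}\{w,\hat b(w,I)\}$ into a list $\mathcal W$.

5. *Selection.* Choose $(w,h)\in\mathcal W\times\mathcal H$ minimizing $\sum_{i\in\mathcal D_4}(Y_i-h(w^\top X_i))^2$. Here $\mathcal H$ is a fixed finite set of links.

6. *Iteration.* Let $\mathcal K=\{v:v^\top w=1,\ |v-w|\le\sqrt\zeta\}$ and $v_0=w$. For $t=1,\dots,T$, take $m_t$ fresh observations from $\mathcal D_5$ and partition $\mathbb R$ into intervals $I$ of length $\rho_t=1/m_t$, with midpoints $s_I$. Set
$$\hat\Gamma_t=\rho_t^{-1}\sum_Ih'(s_I)\,\hat b(v_{t-1},I),\qquad v_t=\Pi_{\mathcal K}(v_{t-1}+\gamma\hat\Gamma_t),$$
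where $\Pi_{\mathcal K}$ is the Euclidean projection onto $\mathcal K$.

The estimator $\hat\theta$ is $\hat\Sigma^{-1/2}v_T$, normalized to unit length. If some step is undefined, $\hat\theta$ is an arbitrary unit vector.

### 2.2. Choice of parameters

The numbers $\delta,\eta,\omega,\zeta,\beta,\gamma,r$, a number $q\in(0,1)$ and the set $\mathcal H$ depend only on $k$ and on the constant $L$ of Section 3.1. They are fixed in Section 5.3. We take

$$Q=\lceil d^C\log n\rceil,\qquad T=\Big\lceil\frac{\log n}{2\log(1/q)}\Big\rceil,\qquad m_t=\lfloor(1-q)q^{T-t}n'\rfloor, \tag{2.2}$$

with $C=C(k,L)$ large. The geometric shrinking of the slabs in step 6 follows Hristache, Juditsky and Spokoiny (2001).

## 3. Theoretical properties of the estimator

### 3.1. Assumptions

Fix $L\ge1$.

**Assumption 1 (Errors).** $\mathbf E(e^{t\varepsilon}\mid X)\le e^{Lt^2/2}$ for all real $t$.

**Assumption 2 (Link function).** The functions $|g|,|g'|,|g''|$ are bounded by $L$, and $\mathbf Eg'(Z)^2\ge1/L$.

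**Assumption 3 (Design).** For every locally Lipschitz $\varphi$,

$$\mathrm{Var}\,\varphi(X)\le L\,\mathbf E|\nabla\varphi(X)|^2. \tag{3.1}$$

The orthogonal projections of $X$ on lines and planes have densities bounded by $L$.

**Remark 1.** Assumption 1 allows heteroskedastic errors and binary responses. Assumption 3 is preserved, with a new $L$, if the density is multiplied by any function lying between two positive constants. In particular it covers all densities on $[0,1]^d$ lying between two such constants. It also holds with a universal $L$ for all isotropic log-concave laws. For these, the density bound is classical and (3.1) is the Kannan–Lovász–Simonovits conjecture, a proof of which is presented by Bizeul, Klartag and Lehec (2026). That result is used only to supply this example.

Let $\bar Z=(Z-\mathbf EZ)/\sqrt{\mathrm{Var}Z}$, let $\Phi$ be the standard normal distribution function, and put

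$$\Delta=\sup_z|\mathbf P(\bar Z\le z)-\Phi(z)|,\qquad \lambda_j=\sup_y\big|\mathrm{Cov}\big(\mathbf 1\{Y\le y\},\mathrm{He}_j(\bar Z)\big)\big|.$$

These numbers depend only on the law of $(Z,Y)$. If $\Delta=0$, the first $j$ with $\lambda_j>0$ is the generative exponent.

### 3.2. Accuracy of the estimator

The loss is $\ell(\hat\theta,\theta)=\min\{|\hat\theta-\theta|^2,|\hat\theta+\theta|^2\}$.

**Theorem 1.** *For every $k\ge1$ and $L$ there are a constant $C=C(k,L)$ and a choice of the parameters with the following property. Let Assumptions 1–3 hold, let $N\ge d^C$, and suppose that*

$$\max\{\Delta,\lambda_1,\dots,\lambda_k\}\ge1/L. \tag{3.2}$$

*If $k\ge2$, suppose also that $n\ge Cd^{k/2}\log d$. Then*

$$\mathbf E\,\ell(\hat\theta,\theta)\le Cd/n,$$

*and $\hat\theta$ can be computed in $(dn)^C$ operations.*

**Corollary 1.** *Let Assumptions 1–3 hold. There is $C=C(L)$ such that, in each of the following cases, a polynomial-time estimator has risk at most $Cd/n$:*

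(i) *$\Delta\ge1/L$ and $N\ge d^C$, with $n$ arbitrary;*

(ii) *$|\mathbf E\nabla f(X)|\ge1/L$ and $N\ge d^C$, with $n$ arbitrary;*

(iii) *$N=0$ and $n\ge d^C$, with no further condition on the model.*

**Remark 2.** The order $\min\{1,d/n\}$ cannot be improved, even with a known link, Gaussian design and errors, and unlimited computation. This is the usual consequence of Fano's lemma.

### 3.3. The non-Gaussian directions of the design

The following result underlies step 2 and does not involve the regression model.

**Theorem 2.** *For every $L$ and $\omega>0$ there are $\eta>0$ and $C$ with the following property. If $X$ is isotropic in $\mathbb R^d$ and satisfies (3.1), there is a set $\mathcal U$ of at most $d^C$ unit vectors such that every unit vector $e$ with*

$$\max_{u\in\mathcal U}|u^\top e|\le\eta$$

*satisfies*

$$|\mathbf EF(e^\top X,w^\top X)-\mathbf EF(\xi,w^\top X)|\le\omega$$

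*for all unit $w\perp e$ and all 1-Lipschitz $F$. Here $\xi$ is standard normal and independent of $X$.*

### 3.4. Comments

It has long been known that most projections are nearly Gaussian, and that $\mathbf E(X\mid\theta^\top X)$ is nearly linear for most $\theta$; see Diaconis and Freedman (1984), Hall and Li (1993) and Klartag (2007). Such results bound the measure of the exceptional set, but the true index may belong to that set. Theorem 2 locates it. Coordinate criteria of this kind are known for independent coordinates and for unconditional convex bodies [Klartag (2009)]. We are not aware of an earlier version without symmetry. Some concentration hypothesis is necessary, since the theorem fails for a fixed nontrivial scale mixture of Gaussian laws.

If the coordinates are independent and standardized, the cumulant tensors are diagonal and the coordinate basis can replace the output of step 2. Parts (i) and (ii) of Corollary 1 then hold with $N=0$.

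Several ingredients come from earlier work. Gaussian contractions are used for tensor decomposition by Ma, Shi and Steurer (2016). Our covering argument is the standard proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (1986). Appell tensors also appear in recent work on the Poincaré constant [Balasubramanian and Kasiviswanathan (2026)]. Non-Gaussian component analysis [Blanchard et al. (2006)] looks for non-Gaussian directions when the design is exactly Gaussian outside a small subspace. For Gaussian designs, Cornacchia, Mikulincer and Mossel (2025) showed that a random shift makes the first Hermite coefficient nonzero, and Diakonikolas, Iakovidis, Kane and Ren (2025) use moments conditional on previously found directions. Step 3 adapts the tensor unfolding estimators of the rotation-invariant theory.

## 4. Implementation and computational limits

We count arithmetic operations and treat symmetric eigendecomposition as a polynomial-time primitive. Only $\lceil d^C\rceil$ additional design points need to be read. The list $\mathcal U$ has at most $d(Q/\delta+kn)$ members, $r$ is a constant, and all nets have bounded size. The total cost is therefore polynomial in $d$ and $n$. Some constants are obtained by compactness, and we do not claim that the procedure is practical as it stands.

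The lower bounds are stated in the statistical query model of Feldman et al. (2017). An algorithm adaptively submits functions $\varphi(x,y)\in[0,1]$. For each it receives $p=\mathbf E\varphi(X,Y)$ up to an adversarial error of at most $\max\{1/m,\sqrt{p(1-p)/m}\}$. The parameter $m$ plays the role of the sample size.

Given a law $\nu$ of $(Z,Y)$, let $\mathbf P_\theta$ be the law under which $(\theta^\top X,Y)\sim\nu$ and the component of $X$ orthogonal to $\theta$ is an independent standard normal vector.

**Theorem 3.** *Let $k\ge2$. Suppose that $\nu$ has a square integrable density with respect to $\mathcal N(0,1)\otimes\nu_Y$, where $\nu_Y$ is the law of $Y$, and that $\mathbf E(\mathrm{He}_j(Z)\mid Y)=0$ for $1\le j<k$.*

(i) *There is $c=c(\nu,k)>0$ such that, for every algorithm making $K$ queries and returning a unit vector $\hat\theta$, there are $\theta$ and admissible answers for which*

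$$\mathbf P(|\hat\theta^\top\theta|\ge1/2)\le4/d+6K\exp(-c\,d\,m^{-2/k}).$$

(ii) *For every $k$ one can choose such a $\nu$, and $L$ independent of $d$, so that each $\mathbf P_\theta$ satisfies Assumptions 1–3, has a smooth log-concave design density, and has $\Delta\ge1/L$ and $|\mathbf E\nabla f(X)|\ge1/L$.*

By (i), polynomially many queries do not suffice when $m\le(d/\log^2d)^{k/2}$. This part is essentially due to Diakonikolas, Kane and Stewart (2017) and Damian et al. (2024), and we prove it for completeness. If $Z$ is standard normal, the design is known and additional design points carry no information. Hence the exponent $k/2$ in Theorem 1 is optimal in this model for every such law of $(Z,Y)$ with generative exponent $k$.

Part (ii) shows that a nonvanishing average gradient does not by itself keep the required value of $n+N$ below any fixed power of $d$. The exponent in the condition $N\ge d^C$ must therefore grow with $L$. In these examples $(d/\log^2d)^{k/2}$ complete observations are too few for efficient statistical query algorithms, while $O(d)$ responses suffice once enough design points are available.

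## 5. Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $L$, $k$ and the parameters fixed in the statement being proved. We write $\|\cdot\|_p$ for $L_p$ norms. By Gromov and Milman (1983), (3.1) implies

$$\mathbf P(|u^\top(X-\mathbf EX)|\ge x)\le Ce^{-cx}\qquad\text{for }|u|=1. \tag{5.1}$$

Call the design *$\delta$-isotropic* if $|\mathbf EX|\le\delta$ and $\|\mathrm{Cov}X-I\|\le\delta$. Call a vector $e$ with $|e|\le1$ *$\delta$-regular* if

$$|\langle\kappa_j,e\otimes v_1\otimes\dots\otimes v_{j-1}\rangle|\le\delta$$

for all $3\le j\le1/\delta$ and all unit vectors $v_i$. The proofs of Theorems 1 and 2 rest on the following property of step 2.

**Proposition 1.** *Let (3.1) hold and $\delta\in(0,1)$. There are $\eta(\delta)>0$ and $C$, depending only on $L$ and $\delta$, with the following property. Suppose that $|\hat\kappa_j-\kappa_j|\le\delta/16$ for $3\le j\le1/\delta$, and that $Q\ge d^C\log n$, $n\ge2$. Then, with probability at least $1-1/n$ over the Gaussian tensors, every $e$ with $|e|\le1$ and $\max_{u\in\mathcal U}|u^\top e|\le\eta(\delta)$ is $\delta$-regular.*

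We begin with bounds that are free of the dimension.

**Lemma 1.** *Under (3.1):*

(i) *$\mathbf E\langle A,H_j(X)\rangle^2\le(j!)^2L^j|A|^2$ for every tensor $A$ of order $j$;*

(ii) *for $a,b\ge1$, the tensor $\kappa_{a+b}$, viewed as a $d^a\times d^b$ matrix, has operator norm at most $C(a,b,L)$.*

*Proof.* In (i) we may take $A$ symmetric. By (2.1), $\mathbf EH_j(X)=0$ for $j\ge1$, and

$$\partial_i\langle A,H_j(x)\rangle=j\langle A_i,H_{j-1}(x)\rangle,$$

where $A_i$ is the $i$th slice of $A$. Since $\sum_i|A_i|^2=|A|^2$, assertion (i) follows from (3.1) by induction.

For (ii), consider polynomials $P(s,t)$ that are homogeneous of degree $a$ in $s\in\mathbb R^d$ and of degree $b$ in $t\in\mathbb R^d$. Let $\|P\|$ be the least operator norm of a matrix $W$ with $P=(s^{\otimes a})^\top Wt^{\otimes b}$. Symmetrization is an orthogonal projection. The minimum is therefore attained at the unique such $W$ that is symmetric in its row indices and in its column indices. Taking Kronecker products shows that $\|P_1P_2\|\le\|P_1\|\|P_2\|$.

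By (2.1),

$$R(s,t):=\frac{M(s+t)}{M(s)M(t)}-1=\sum_{a,b\ge1}\frac{(s^{\otimes a})^\top\mathbf E[H_aH_b^\top]\,t^{\otimes b}}{a!\,b!}.$$

By (i), the term of bidegree $(a,b)$ has norm at most $L^{(a+b)/2}$. The term of bidegree $(a,b)$ in $\log(1+R)$ is a finite linear combination of products of these terms, with coefficients not depending on $d$. It also equals $\langle\kappa_{a+b},s^{\otimes a}\otimes t^{\otimes b}\rangle/(a!\,b!)$. This proves (ii). □

*Proof of Proposition 1.* Fix $j$ and put $t=\delta/16$. By Lemma 1, all matrix unfoldings of $\kappa_j$ and $\hat\kappa_j$ with $a,b\ge1$ have norm at most some $B=B(L,\delta)$.

Write $\hat\kappa_j(G)=\sum_\alpha G_\alpha A_\alpha$. The matrix $\sum_\alpha A_\alpha^2$ is the Gram matrix of the $d\times d^{j-1}$ unfolding, so its norm is at most $B^2$. Let $s=B\sqrt{2\log(4d)}$. By (A.1) in the Appendix, the symmetric set $\mathcal C=\{W:\|\hat\kappa_j(W)\|\le s\}$ has Gaussian measure at least $1/2$. For any tensor $W_0$, symmetry gives

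$$\mathbf P(G\in\mathcal C+W_0)=e^{-|W_0|^2/2}\,\mathbf E\big[\mathbf 1_{\mathcal C}(G)\cosh\langle W_0,G\rangle\big]\ge\tfrac12e^{-|W_0|^2/2}.$$

Take $W_0=(s/t)V$. Then, for every $|V|\le1$,

$$\mathbf P\big(\|(t/s)\hat\kappa_j(G)-\hat\kappa_j(V)\|\le t\big)\ge p:=\tfrac12(4d)^{-B^2/t^2}. \tag{5.2}$$

Choose a maximal family of matrices $\hat\kappa_j(V)$, $|V|\le1$, at mutual distances greater than $2t$ in operator norm. The corresponding events (5.2) are disjoint, so the family has at most $1/p$ members. Each of these events occurs for at least one of the $Q$ draws, except with probability $p^{-1}e^{-pQ}\le\delta/n$. In that case every matrix $\kappa_j(V)$, $|V|\le1$, lies within $t+2t+t=\delta/4$ of one of the matrices $(t/s)\hat\kappa_j(G)$. With probability at least $1-1/n$ this holds for all $j$.

Suppose that $e$ is not $\delta$-regular. Then $|\kappa_j(V)e|>\delta$ for some $j$ and some $V=v_1\otimes\dots\otimes v_{j-2}$. The bound on the $d^2\times d^{j-2}$ unfolding gives $|\kappa_j(V)|\le B$. By Lemma 4 in the Appendix, $|u^\top e|\ge c(L,\delta)$ for some $u\in\mathcal U$. Take $\eta(\delta)=c(L,\delta)/2$. □

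### 5.1. Proof of Theorem 2

**Lemma 2.** *Let $\delta_m\to0$. Let $X^{(m)}$ be $\delta_m$-isotropic designs, of arbitrary dimensions, satisfying (3.1). Let $e_m$ be $\delta_m$-regular with $\inf_m|e_m|>0$, and let $w_m,v_m$ be unit vectors orthogonal to $e_m$. Along a subsequence,*

$$\big(e_m^\top X^{(m)}/|e_m|,\ w_m^\top X^{(m)},\ v_m^\top X^{(m)}\big)$$

*converges in law, with all moments, to a vector $(U,S,V)$ in which $U$ is standard normal and independent of $(S,V)$.*

*Proof.* By (5.1), a subsequence converges in law with all moments, and the limit has a finite moment generating function near zero. Every joint cumulant of the limit that involves $U$ vanishes, except $\mathrm{Var}\,U=1$. This follows from isotropy for orders one and two, and from regularity for higher orders. Near zero the moment generating function is thus $e^{t_1^2/2}\,\mathbf Ee^{t_2S+t_3V}$, which determines the law. □

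There is $\delta=\delta(L,\omega)$ such that every $\delta$-regular unit vector satisfies the conclusion of Theorem 2. Otherwise take counterexamples with $\delta_m\to0$. By Lemma 2, along a subsequence the two pairs being compared converge to the same law $(U,S)$. Their second moments are bounded, so they converge in the Wasserstein distance $W_1$. This is a contradiction. It remains to apply Proposition 1 with $\hat\kappa_j=\kappa_j$ and $n=2$. □

### 5.2. Analysis of steps 3, 4 and 6

Throughout this subsection Assumptions 1–3 hold, $|\mathbf EX|\le1$ and $n\ge Cd$. The pool and the output of step 2 are regarded as fixed.

**Proposition 2.** *Let (3.2) hold, and let $n$ be as in Theorem 1. There are $\delta_1,a_0,\beta>0$, depending only on $k$ and $L$, with the following property. Suppose that the design is $\delta_1$-isotropic, that the conclusion of Proposition 1 holds for $\delta_1$, and that $\mathbf E|\hat H_j(X)-H_j(X)|^2\le\delta_1^2$ for $j\le k$. Then, with probability at least $1-Cd/n$, after step 3 some $u\in\mathcal U$ satisfies $|u^\top\theta|\ge2a_0$.*

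*Proof.* The variable $\langle H_j(X),\theta^{\otimes j}\rangle$ is a centered polynomial in $Z$. Its coefficients are polynomials in the moments of $Z$, and it equals $\mathrm{He}_j(Z)$ when $Z$ is standard normal. By Lemma 2 we can therefore choose $\delta_1\le0.1/L$ so small that $\delta_1$-regularity of $\theta$ implies

$$\Delta<1/L,\qquad \|\langle H_j(X),\theta^{\otimes j}\rangle-\mathrm{He}_j(\bar Z)\|_2\le0.1/L\quad(j\le k).$$

If $\theta$ is not $\delta_1$-regular, then $|u^\top\theta|>\eta(\delta_1)$ for some $u$ from step 2, and we are done. Otherwise (3.2) gives $j\le k$ and $y_0$ with

$$\big|\mathbf E\,\mathbf 1\{Y\le y_0\}\langle H_j(X),\theta^{\otimes j}\rangle\big|\ge0.8/L.$$

In particular $\mathbf P(Y\le y_0)$ is bounded below. For any sufficiently small $c>0$, with probability at least $1-(1-c)^{n'}$ the sample $\mathcal D_1$ contains a response $y\le y_0$ with $\mathbf P(y<Y\le y_0)\le c$. Fix such a $y$, and let $\Theta=\mathbf EB_i$ for this pair $(j,y)$. By Lemma 1(i), if $c$ is small enough,

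$$|\langle\Theta,\theta^{\otimes j}\rangle|\ge\frac1{2L},\qquad \mathbf E\langle A,B_i\rangle^2\le C|A|^2\ \text{ for all }A,\qquad|\Theta|\le C. \tag{5.3}$$

If $j=1$, the average of the $B_i$ has mean squared error at most $Cd/n$. The assertion then follows from (5.3) and Chebyshev's inequality.

Let $j\ge2$ and $m=\lceil d^{k/2}\rceil$. For a unit vector $u$ put $z=\bar B_l^\top u$. By (5.3) and the independence of the batches,

$$\mathbf E(|\bar B_l'z|^2\mid z)\le|\Theta z|^2+Cd|z|^2/m,\qquad \mathbf E|z|^2\le C+Cd^{j-1}/m.$$

If $\Theta_i$ are the rows of $\Theta$, then also $\mathbf E|\Theta z|^2=\sum_i\mathbf E\langle u\otimes\Theta_i,\bar B_l\rangle^2\le C$. Hence

$$\mathbf E|\bar B_l'\bar B_l^\top u|^2\le C(1+d/m+d^j/m^2)\le C.$$

The same bound holds with the batches exchanged. Thus $\|\mathbf ED_l^2\|\le\sigma^2$ for a constant $\sigma^2$, while $\mathbf ED_l=\Theta\Theta^\top$.

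Put $t=1/(16L^2)$ and $\beta=t/\sigma^2$. There are at least $cn/d^{k/2}$ pairs of batches. By (A.2), a multiple of $\sum_l\psi(\beta D_l)$ lies within $t$ of $\Theta\Theta^\top$, except with probability $2d\exp(-cn/d^{k/2})$. This is at most $1/n$ because $n\ge Cd^{k/2}\log d$. By (5.3), $|\Theta\Theta^\top|\le C$ and $|\Theta\Theta^\top\theta|\ge|\Theta^\top\theta|^2\ge4t$. Lemma 4 completes the proof. □

The next statement makes the informal argument of Section 2 precise.

**Proposition 3.** *For all $a_0,\omega>0$ there is $\delta>0$, depending only on $a_0,\omega,L$, with the following property. Let the design be $\delta$-isotropic. Let $\theta=aw+e$, where $|w|=1$, $a\ge a_0$, $e\perp w$ and $e$ is $\delta$-regular. Then there is a dyadic interval $I\subset[-1/\delta,1/\delta]$ of length at least $\delta$ such that*

$$\mathrm{dist}(\theta,\mathrm{span}\{w,b'\})\le\omega\qquad\text{whenever }|b'-b(w,I)|\le\delta.$$

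*The same then holds for every smaller $\delta$.*

*Proof.* The last sentence is immediate. For the main assertion, suppose that there are counterexamples indexed by $m$, with $\delta_m\to0$. Necessarily $|e_m|>\omega$. Put $\bar e_m=e_m/|e_m|$.

Pass to a subsequence along which $a_m\to a\ge a_0$ and $|e_m|\to\sigma\ge\omega$. By the Arzelà–Ascoli theorem we may assume that $g_m\to g$ and $g_m'\to g'$ locally uniformly. By Lemma 2 we may assume that $(\bar e_m^\top X^{(m)},w_m^\top X^{(m)})$ converges to $(U,S)$, with $U$ standard normal and independent of $S$. The variable $S$ has a density $p\le L$. Also $\mathbf Eg'(aS+\sigma U)^2\ge1/L$, so $g$ is not constant.

The function $F(s)=\mathbf Eg(as+\sigma U)$ is real analytic and $L$-Lipschitz. It is not constant, because Gaussian convolution is injective on bounded continuous functions. Hence $F'$ has only isolated zeros. Choose a Lebesgue point $s_0$ of $p$ with $p(s_0)>0$ and $F'(s_0)\ne0$. For a dyadic interval $I\ni s_0$, let $P_I=\mathbf P(S\in I)$. Then $P_I\sim p(s_0)|I|$ as $|I|\to0$.

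Fix such an $I$, and let $b_m$ be the slope $b(w_m,I)$ in the $m$th model. We can pass to the limit in the expectations below because $S$ has no atoms and (5.1) gives uniform integrability. Gaussian integration by parts gives $\mathbf E[Ug(as+\sigma U)]=(\sigma/a)F'(s)$. Therefore

$$\bar e_m^\top b_m\to\alpha_I:=(\sigma/a)\,P_I\,\mathbf E[\mathbf 1_I(S)F'(S)].$$

As $|I|\to0$, the quantity $|\alpha_I|$ is of exact order $|I|^2$.

Let $b_m^\perp$ be the component of $b_m$ orthogonal to $e_m$. Choose a unit vector $v_m\perp e_m$ with $v_m^\top b_m=|b_m^\perp|$. Apply Lemma 2 to any subsequence. In the limit $U$ is independent of $(S,V)$ and $\mathbf EV^2=1$. Along a further subsequence, therefore,

$$|b_m^\perp|\to P_I\,\mathbf E\big[\mathbf 1_I(S)\{F(S)-\mathbf E(F(S)\mid S\in I)\}V\big]\le L|I|P_I^{3/2}.$$

The last bound is $O(|I|^{5/2})$ and does not depend on the subsequence. We can thus choose $I$ with $\limsup_m|b_m^\perp|<\omega|\alpha_I|$.

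For large $m$ this interval is admissible, and every $b'$ within $\delta_m$ of $b_m$ has the form $\alpha'\bar e_m+b''$ with $\alpha'\ne0$ and $|b''|\le\omega|\alpha'|$. Then $a_mw_m+|e_m|b'/\alpha'$ lies within $\omega$ of $\theta_m$. This is a contradiction. □

In the rest of this subsection the constants depend on $L$ only.

**Lemma 3.** *For every unit vector $w$ and every measurable $h$,*

$$\|f(X)-h(w^\top X)\|_2^2\ge c\,(1-(w^\top\theta)^2).$$

*Proof.* Write $\theta=aw+\sigma u$, with $u\perp w$ a unit vector. We may assume $\sigma>0$. By Assumption 2, there is $\tau=\tau(L)>0$ with $\mathbf P(|g'(Z)|\ge2\tau)\ge2\tau$. The pair $(w^\top X,u^\top X)$ lies in a square of side $C$ with probability at least $1-\tau$.

Cut this square into a bounded number of squares of side at most $\tau/(2L)$. One of them has probability at least $c_0>0$ and contains a point $(s,x)$ with $|g'(as+\sigma x)|\ge2\tau$. On the whole of that square $|g'(as+\sigma x)|\ge\tau$.

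For fixed $s$, the points of the square with $|g(as+\sigma x)-h(s)|\le t\sigma$ thus form a set of length at most $2t/\tau$. By the density bound, the set of all such points has probability at most $t$. Taking $t=c_0/2$ gives the lower bound $(c_0/2)^3\sigma^2$. □

**Proposition 4.** *There are $\zeta,\gamma,q$, depending only on $L$, with the following property. Suppose that $|h|,|h'|,|h''|\le L$ and $\|f(X)-h(w^\top X)\|_2\le\zeta$. Then step 6 gives $\mathbf E\,\ell(v_T/|v_T|,\theta)\le Cd/n$.*

*Proof.* Replacing $(\theta,g)$ by $(-\theta,g(-\cdot))$ if necessary, assume that $a=w^\top\theta\ge0$. Lemma 3 gives $|\theta-w|\le C\zeta$. For small $\zeta$, the vector $\theta^\circ=\theta/a$ therefore lies in $\mathcal K$, and $D=g-h$ satisfies $\|D(Z)\|_2\le C\zeta$.

We first show that $D'(Z)$ is small. Let $\tau\le1\le R$, and cover $[-R,R]$ by adjacent intervals of length $\tau/(4L)$. If one of them contains a point with $|D'|\ge\tau$, then $|D'|\ge\tau/2$ throughout it. Its intersection with $\{|D|\le\sqrt\zeta\}$ then has length at most $4\sqrt\zeta/\tau$. Hence

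$$\mathbf P(|D'(Z)|\ge\tau)\le C\big(R^{-2}+\zeta+R\sqrt\zeta/\tau^2\big).$$

Since $D'$ is bounded, $\chi:=\|D'(Z)\|_4+\sqrt\zeta$ tends to zero with $\zeta$, uniformly over the models considered.

*The mean of one step.* Fix $v\in\mathcal K$, a batch size $m\ge2$ and $\rho=1/m$. Put

$$e=\theta^\circ-v,\qquad S=v^\top X,\qquad U=e^\top X,$$

so that $Z=a(S+U)$ and $|e|\le2\sqrt\zeta$. Let $s$ be the midpoint of the interval containing $S$. Let $\pi$ be the probability of that interval divided by $\rho$. Since $|v|\ge1$, we have $\pi\le L$. A tilde will denote subtraction of the conditional mean given the interval. Then

$$\Gamma:=\mathbf E\hat\Gamma=\mathbf E[\pi h'(s)\tilde fX].$$

Since $|f-g(as)|\le L(\rho+|U|)$,

$$\|\tilde f\|_4+|\Gamma|\le C(\rho+|e|). \tag{5.4}$$

Taylor's formula gives $|f-g(as)-ag'(as)U|\le L\rho+LU^2/2$. Comparing $h'(s)$ with $h'(Z)$ and $ag'(as)$ with $g'(Z)$ gives $\|h'(s)-ag'(as)\|_4\le C(\chi+\rho)$. It follows that

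$$\|\tilde f-h'(s)\tilde U\|_2\le C(\rho+\chi|e|). \tag{5.5}$$

Because $e\perp w$ and $v^\top w=1$, the parallelogram spanned by $v$ and $\theta^\circ$ has area at least $|e|$. Both vectors have length at most 2, so the sine of their angle is at least $|e|/4$. Lemma 3 now yields $\|\tilde f\|_2^2\ge c|e|^2$.

Moreover $\mathbf P(\pi<\tau)\le(2R+2)\tau+CR^{-2}$, which is at most $C\tau^{1/3}$ for $R=\tau^{-1/3}$. By (5.4), for a small fixed $\tau$,

$$\mathbf E\pi\tilde f^2\ge\tau\big(\|\tilde f\|_2^2-C\tau^{1/6}\|\tilde f\|_4^2\big)\ge2c_1|e|^2-C\rho^2.$$

Since $e^\top\Gamma=\mathbf E[\pi\tilde fh'(s)\tilde U]$, the bounds (5.4) and (5.5) give

$$e^\top\Gamma\ge c_1|e|^2-C\rho^2, \tag{5.6}$$

provided that $\zeta$, and hence $\chi$, is small enough.

*The variance of one step.* The vector $\hat\Gamma$ is a U-statistic. Its kernel $\Psi$ equals $(2\rho)^{-1}h'(s)(Y_1-Y_2)(X_1-X_2)$ when $S_1$ and $S_2$ lie in the same interval, and vanishes otherwise. Given either observation, this event has probability at most $L\rho$. Also $\mathbf E(Y^2\mid X)\le C$ and $\mathbf E|X|^2\le Cd$. Hence $\mathbf E|\Psi|^2\le Cd/\rho$. By the Cauchy–Schwarz inequality,

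$$\mathbf E|\mathbf E(\Psi\mid X_1,Y_1)|^2\le L\rho\,\mathbf E|\Psi|^2\le Cd.$$

Hoeffding's variance formula gives $\mathbf E|\hat\Gamma-\Gamma|^2\le Cd/m+Cd/(m^2\rho)\le Cd/m$.

*The recursion.* Projection onto $\mathcal K$ does not increase the distance to $\theta^\circ$. By (5.4) and (5.6), for a small fixed $\gamma$ and some $q\in(0,1)$,

$$\mathbf E\big(|v_t-\theta^\circ|^2\mid v_{t-1}\big)\le q^2|v_{t-1}-\theta^\circ|^2+Cd/m_t.$$

By (2.2), $q^{2T}\le1/n$ and $q^{T-1}\ge n^{-1/2}$. Thus $m_t\ge\max\{2,cq^{T-t}n\}$ for $n\ge C$. Consequently

$$\mathbf E|v_T-\theta^\circ|^2\le\frac Cn+\frac{Cd}n\sum_{t\le T}q^{T-t}\le\frac{Cd}n.$$

Since $|\theta^\circ|\ge1$, normalization at most doubles the distance. □

### 5.3. Proof of Theorem 1

The cost was bounded in Section 4. The loss is at most 2, so we may assume $n\ge Cd$.

*Standardization and moments.* Each half of the pool has size $N'\ge c\max\{N,n\}$. By (5.1), an empirical moment of bounded order, taken about a point within bounded distance of the mean, has an error with fourth moment at most $C/N'^2$. Fix $C_1$ and $J$. By a union bound, all such moments of order at most $J$ are accurate to $d^{-C_1}$, except with probability $Cd^{J+4C_1}/N'^2$. This is at most $C/n$ when $N\ge d^{J+4C_1}$.

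Assumption 3 gives $(12L^2)^{-1}I\preceq\mathrm{Cov}X\preceq LI$. Apply the moment bound to the first half of the pool. For any fixed $\delta\le1/2$, the standardized design is then $\delta$-isotropic with probability at least $1-C/n$. On this event the transformed model satisfies Assumptions 1–3 with a larger constant depending only on $L$, which we again call $L$. The variable $\bar Z$ is unchanged, so (3.2) still holds. Transforming back changes the loss by at most a constant factor.

Apply the moment bound to the second half of the pool, with $C_1$ large. With probability at least $1-C/n$,

$$|\hat\kappa_j-\kappa_j|\le\delta/16\quad(3\le j\le1/\delta),\qquad \mathbf E|\hat H_j(X)-H_j(X)|^2\le\delta^2\quad(j\le k).$$

*The constants.* Take $\zeta,\gamma,q$ from Proposition 4 and $\delta_1,a_0,\beta$ from Proposition 2. Let $\omega$ be a small multiple of $\zeta$, the multiple depending only on $L$. Take $\delta\le\delta_1$ from Proposition 3, and set

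$$\eta=\min\{a_0,\eta(\delta)/3\},\qquad r=1+\lceil\eta^{-2}\rceil.$$

Let $\mathcal H$ be a finite $\omega$-net of the class $\{h:|h|,|h'|,|h''|\le L\}$, consisting of members of the class, for the supremum norm on $[-1/\omega,1/\omega]$. Choose $Q$ so that Proposition 1 applies to both $\delta_1$ and $\delta$.

*Steps 2–4.* Except with probability $Cd/n$, the conclusions of Propositions 1 and 2 hold. Start from the line $E$ spanned by a vector $u\in\mathcal U$ with $|u^\top\theta|\ge2a_0$. As long as some $u\in\mathcal U$ satisfies $|u^\top(\theta-\Pi_E\theta)|>\eta$, adjoin it to $E$. Each addition increases $|\Pi_E\theta|^2$ by more than $\eta^2$, so the process stops with at most $r$ vectors.

Let $w$ be a point of the net within $\eta$ of $\Pi_E\theta/|\Pi_E\theta|$, and write $\theta=aw+e$ with $e\perp w$. Then $a\ge a_0$ and $|e-(\theta-\Pi_E\theta)|\le2\eta$. Hence $\max_{u\in\mathcal U}|u^\top e|\le3\eta$, and $e$ is $\delta$-regular by Proposition 1.

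Take $I$ from Proposition 3. The pair $(w,I)$ does not depend on $\mathcal D_3$, and the kernel of $\hat b(w,I)$ has second moment at most $Cd$. By Chebyshev's inequality, $|\hat b(w,I)-b(w,I)|\le\delta$ with probability at least $1-Cd/n$. On this event $\mathcal W$ contains a vector within $3\omega$ of $\theta$.

*Steps 5 and 6.* Some pair in $\mathcal W\times\mathcal H$ now satisfies $\|f(X)-h(w^\top X)\|_2\le C_0\omega$, where $C_0$ depends only on $L$. For each pair, the variable $h(w^\top X)^2-2Yh(w^\top X)$ is sub-Gaussian with mean $\|f(X)-h(w^\top X)\|_2^2-\|f(X)\|_2^2$. There are at most $(dn)^C$ pairs. All empirical means on $\mathcal D_4$ are thus accurate to $\omega^2$, except with probability $(dn)^Ce^{-cn}\le C/n$.

The selected pair therefore has error at most $(C_0^2+2)^{1/2}\omega\le\zeta$, and Proposition 4 applies conditionally on the earlier steps. The excluded events have total probability at most $Cd/n$. Since the loss is bounded, the theorem follows. □

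### 5.4. Proof of Corollary 1

Part (i) is Theorem 1 with $k=1$.

For the other parts write $g(Z)=\bar g(\bar Z)$. The function $\bar g$ and its first two derivatives are bounded by $C(L)$. Since $Y$ has sub-Gaussian tails,

$$|\mathrm{Cov}(Y,\mathrm{He}_j(\bar Z))|\le\int\min\{\lambda_j,C_je^{-cy^2}\}\,dy\le C_j'\sqrt{\lambda_j}. \tag{5.7}$$

The function $\varphi(z)=z\bar g(z)-\bar g'(z)$ has mean zero under $\mathcal N(0,1)$, and $|\varphi'(z)|\le C(1+|z|)$. Integration by parts and (5.1) give

$$|\mathbf E\varphi(\bar Z)|\le C\int(1+|z|)\min\{\Delta,Ce^{-c|z|}\}\,dz\le C\sqrt\Delta.$$

Together with (5.7), this yields $|\mathbf E\nabla f(X)|=|\mathbf Eg'(Z)|\le C(\sqrt\Delta+\sqrt{\lambda_1})$. In case (ii), condition (3.2) thus holds with $k=1$ and a larger $L$.

For (iii), we claim that $\max\{\Delta,\lambda_1,\dots,\lambda_k\}\ge1/k$ for some $k=k(L)$. Otherwise there is a sequence of models along which $\Delta$ and every $\lambda_j$ tend to zero. Along a subsequence, $\bar g$ and $\bar g'$ converge locally uniformly. By (5.7), all Hermite coefficients of positive order of the limit vanish, so the limit is constant. This contradicts $\mathbf Eg'(Z)^2\ge1/L$. Now apply Theorem 1 with this $k$, using half of the sample as the additional design points. □

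### 5.5. Proof of Theorem 3

(i) Let $\mathbf P_0=\mathcal N(0,I)\otimes\nu_Y$ and $\Lambda_\theta=d\mathbf P_\theta/d\mathbf P_0-1$. The Hermite expansion of $\Lambda_\theta$ in $\theta^\top x$ starts at degree $k$ or later. Hence $|\mathbf E_0\Lambda_\theta\Lambda_{\theta'}|\le C|\theta^\top\theta'|^k$.

Fix a query $\varphi$ with means $p_\theta$ and $p_0$. Let $A$ be the set of $\theta$ for which $x_\theta=p_\theta-p_0$ exceeds the tolerance. On $A$,

$$\mathrm{Var}_0\,\varphi\le p_0(1-p_0)\le p_\theta(1-p_\theta)+x_\theta\le2mx_\theta^2.$$

Suppose that $A$ has uniform measure $\alpha>0$, and average the identity $x_\theta=\mathbf E_0(\varphi-p_0)\Lambda_\theta$ over $A$. The Cauchy–Schwarz inequality gives

$$\frac1{2m}\le C\sup_{\theta'}\mathbf E\big(|\theta^\top\theta'|^k\mid\theta\in A\big)\le C\Big(\frac{\log(e/\alpha)}d\Big)^{k/2}.$$

The last step uses Hölder's inequality with exponent $\log(e/\alpha)$ and the bound $\|\theta^\top\theta'\|_p\le C\sqrt{p/d}$ for uniform $\theta$. Thus $\alpha\le e\exp(-c\,d\,m^{-2/k})$. Negative deviations are handled in the same way.

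Let the oracle answer $p_0$ whenever this is admissible, and draw $\theta$ uniformly. Consider the run in which every answer is $p_0$. Its queries and its output are independent of $\theta$. The actual run differs from it with probability at most $6K\exp(-c\,d\,m^{-2/k})$. An output independent of $\theta$ satisfies $|\hat\theta^\top\theta|\ge1/2$ with probability at most $4/d$. This proves (i).

(ii) Let $\phi$ be the standard normal density. Choose a nonzero $g\in C_c^\infty(\mathbb R)$ with $|g|\le1/2$ and $\int z^jg\phi=0$ for $0\le j<k$.

The function $g'$ is not of the form $P_1+P_2g$ with polynomials $P_1,P_2$. Indeed, compact support would force $P_1=0$, and the resulting linear differential equation would force $g=0$. Hence there is $\varphi\in C_c^\infty(\mathbb R)$ with

$$\int\varphi z^j\phi=\int\varphi z^jg\phi=0\quad(0\le j<k),\qquad\int\varphi g'\phi=1.$$

Give $Z$ the density $(1+t\varphi)\phi$, and let $Y=\pm1$ with conditional mean $g(Z)$. Then $\mathbf E(\mathrm{He}_j(Z)\mid Y)=0$ for $1\le j<k$, and the density of $\nu$ with respect to $\mathcal N(0,1)\otimes\nu_Y$ is bounded.

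For small $t>0$, the negative logarithm of the design density has Hessian at least $I/2$. By the Brascamp–Lieb inequality, (3.1) holds with constant 2. The marginal densities and the errors are bounded. Finally, $\mathbf Eg'(Z)=\int zg\phi+t=t$, and $\Delta>0$ because the density of $Z$ agrees with $\phi$ outside a compact set but not everywhere. All the required conditions therefore hold for a sufficiently large $L$ independent of $d$. □

## Appendix

We use two known inequalities for symmetric $d\times d$ matrices. If $G_\alpha$ are independent standard normal variables and $\|\sum_\alpha A_\alpha^2\|\le B^2$, then [Tropp (2012)]

$$\mathbf P\Big(\Big\|\sum_\alpha G_\alpha A_\alpha\Big\|\ge s\Big)\le2d\,e^{-s^2/(2B^2)}. \tag{A.1}$$

If $D_1,\dots,D_K$ are independent and identically distributed with $\|\mathbf ED_1^2\|\le\sigma^2$, $\psi$ is as in step 3, and $\beta=t/\sigma^2$, then [Minsker (2018)]

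$$\mathbf P\Big(\Big\|\frac1{K\beta}\sum_{l=1}^K\psi(\beta D_l)-\mathbf ED_1\Big\|\ge t\Big)\le2d\,e^{-Kt^2/(2\sigma^2)}. \tag{A.2}$$

**Lemma 4.** *Let $A$ and $\hat A$ be symmetric matrices with $|A|\le B$ and $\|\hat A-A\|\le t$. If $|e|\le1$ and $|Ae|\ge4t$, then every orthonormal eigenbasis of $\hat A$ contains a vector $u$ with*

$$|u^\top e|\ge\frac{t^2}{B(B+t)}.$$

*Proof.* Let $\Pi$ project onto the eigenvectors of $\hat A$ whose eigenvalues exceed $2t$ in modulus. By Weyl's inequality, its rank is at most $B^2/t^2$. Since $|\hat Ae|\ge3t$ and $|\hat A(I-\Pi)e|\le2t$, we have $(B+t)|\Pi e|\ge t$. One of the coordinates of $\Pi e$ in the eigenbasis therefore has the stated size. □
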